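\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{assREG}{Assumption REG}
\newtheorem*{assERR}{Assumption ERR}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\setlist[enumerate,1]{label=\upshape(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
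\newcommand{\cH}{\mathcal{H}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\ap}{\alpha_\perp^{\tr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\jsr}{\rho_{\mathrm{JSR}}}
\newcommand{\Ei}{\textup{($\cE$.i)}}
\newcommand{\Eii}{\textup{($\cE$.ii)}}
\newcommand{\Eiii}{\textup{($\cE$.iii)}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Determinacy and Common Trends\\ in Nonlinear Rational Expectations Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The representation theory of nonlinear cointegration concerns backward-looking models, whereas the theories that motivate long-run identifying restrictions are forward-looking. We study additively time-separable rational expectations models with globally Lipschitz nonlinearities. A condition on a matrix Riccati recursion ensures that at most one solution has subexponentially growing first moments, whatever the shock process. For piecewise linear models with coordinatewise kinks, in which one regime satisfies the Blanchard--Kahn conditions, this condition is also necessary for uniqueness with Lipschitz dependence on the current shock. Adding a common row space condition and a stability condition gives existence, for shocks of subexponential growth, and a Granger--Johansen representation. In the linear case our conditions are exactly those of Blanchard--Kahn and Johansen. With nondegenerate i.i.d.\ shocks, and regimes determined by trending variables, the common trends are martingales that converge to a diffusion with regime-dependent volatility. Long-run restrictions can then fail despite the common row space condition: a permanent income model with one kink has one trend, two shocks, and no direction of shock that is transitory in every state.
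\end{abstract}

\section{Introduction}

The Granger--Johansen representation theorem (GJRT) describes how a linear VAR generates common stochastic trends (Johansen, 1995). It also shows which combinations of shocks move those trends, and so underlies identification by long-run restrictions (Blanchard and Quah, 1989; King, Plosser, Stock and Watson, 1991). Building on the two-regime analysis of Duffy, Mavroeidis and Wycherley (2022), Duffy and Mavroeidis (2024; henceforth DM) carried both conclusions over to additively time-separable nonlinear structural VARs. Their key assumption is the \emph{common row space condition} (CRSC), that error correction takes place within a fixed subspace $\spn\alpha$. Together with a stability condition, it makes the trends random walks and the shocks in $\spn\alpha$ transitory. Duffy and Jiao (2025) and Duffy and Mavroeidis (2026) have since studied inference and identification in related models.

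All of these models are backward-looking. The economic theories that supply both the nonlinearities and the long-run restrictions are not. Their typical form is
\begin{equation}\label{eq:model}
f_0(z_t)=c+f_1(z_{t-1})+\E_t f_{-1}(z_{t+1})+u_t .
\end{equation}
When \eqref{eq:model} is linear, one solves it under the conditions of Blanchard and Kahn (1980) and applies the GJRT to the solution (see Al-Sadoon, 2018, for a treatment that allows unit roots). When it is nonlinear, the first step is the obstacle. A trending process leaves every neighbourhood of a steady state, so local approximation does not help, and a kink in the level of a trending variable cannot be removed by detrending. A global theory is needed, in which agents take account of the risk of future changes of regime.

Existing results cover parts of this problem. Gourieroux, Laffont and Monfort (1980) characterise unique solvability of static piecewise linear systems. Holden (2023) gives necessary and sufficient conditions for dynamic models with occasionally binding constraints, under perfect foresight and a fixed terminal condition. Ascari and Mavroeidis (2022) introduce risk through finite-state shocks, and show that existence can require restrictions on their support. For regimes that follow an exogenous Markov chain, determinacy is studied by Farmer, Waggoner and Zha (2009), Barth\'elemy and Marx (2019) and Cho (2021). Barth\'elemy and Marx (2017) treat endogenous switching by perturbation. We know of no exact determinacy criterion that allows at once for endogenous switching, lagged variables and arbitrary shock processes, and of no GJRT for nonlinear forward-looking models.

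This paper provides both. There are three main results.

First, we give a global counterpart of the Blanchard--Kahn uniqueness condition. It asks that the Riccati maps of the model preserve a compact \emph{convex} set of matrices whose joint spectral radius is less than one. For any Lipschitz model, it implies that there is at most one solution with subexponentially growing first moments (Theorem~\ref{thm:det}). For piecewise linear models with coordinatewise kinks and one Blanchard--Kahn regime, it is \emph{equivalent} to uniqueness with Lipschitz dependence on the current shock, for all shock processes (Theorem~\ref{thm:nec}). Uniqueness under perfect foresight is strictly weaker (Example~\ref{ex:risk}).

Second, under the CRSC and a stability condition, that solution exists whenever the shocks grow subexponentially, and it has a Granger--Johansen representation (Theorem~\ref{thm:gjrt}). The stability condition is also exact for the piecewise linear models just described. The trends cumulate forecast errors as well as shocks. They therefore include trends that arise endogenously from an Euler equation, as in Hall (1978).

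Third, these trends behave differently from those of DM. Suppose that the shocks are i.i.d.\ and nondegenerate, and that the regimes depend on trending variables. Then the standardised trends converge to a diffusion whose loadings on the shocks switch with the regime (Theorem~\ref{thm:limit}). A shock that is transitory in one regime may be permanent in another (Theorem~\ref{thm:lr}). Moreover, solution methods that ignore future risk can give the wrong limiting distribution, however small the shocks (Example~\ref{ex:pih}).

Our construction of the solution adapts Hadamard's graph transform from invariant manifold theory. The Riccati recursion is familiar from the forward method for linear models (Cho and Moreno, 2011). The proof of necessity builds a bursting bubble, in the spirit of Blanchard and Watson (1982), from an invariant convex body of the kind studied by Protasov (1996).

Section~\ref{sec:model} sets out the model, Section~\ref{sec:rep} the representation theory, and Section~\ref{sec:cons} its consequences. Section~\ref{sec:pl} treats piecewise linear models, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

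\medskip\noindent\emph{Notation.}
For $\alpha\in\R^{p\times r}$ of rank $r$, we put $q=p-r$ and let $\alpha_\perp\in\R^{p\times q}$ have rank $q$ and satisfy $\ap\alpha=0$. We write $\spn$, $\co$ and $\ri$ for span, convex hull and relative interior. The spectral radius is $\rho(\cdot)$, and the joint spectral radius of a compact set $\cF$ of matrices is
\[
\jsr(\cF)=\inf_{n}\max_{F_1,\dots,F_n\in\cF}\nm{F_1\cdots F_n}^{1/n}.
\]
$C$ denotes a finite constant whose value may change between appearances.

\section{Model}\label{sec:model}

\subsection{Framework: a nonlinear rational expectations model}

We consider \eqref{eq:model} for $t\ge1$, with $z_0\in\R^p$ given. The maps $f_i:\R^p\to\R^p$ are Lipschitz, with $f_i(0)=0$. Expectations $\E_t$ are conditional on $\cG_t$, for an arbitrary filtration $\{\cG_t\}$, which may carry news about future shocks and sunspots. A \emph{solution} is an adapted, integrable process satisfying \eqref{eq:model}. An adapted, integrable process $\{w_t\}$ is \emph{non-explosive} if
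\[
\limsup_{t\to\infty}(\E\nm{w_t})^{1/t}\le1 .
\]
This admits stochastic and polynomial trends. The shocks $\{u_t\}$ are assumed non-explosive throughout. When we call them i.i.d., we also mean that $u_t$ is independent of $\cG_{t-1}$.

Our conditions are stated in terms of a compact set $\cS$ of matrix triples $\Phi=(\Phi_{-1},\Phi_0,\Phi_1)$ that contains the slopes of the model. That is, for all $z,z'\in\R^p$ there is a $\Phi\in\cS$ with
\begin{equation}\label{eq:secant}
f_i(z')-f_i(z)=\Phi_i(z'-z),\qquad i\in\{-1,0,1\}.
\end{equation}
For a smooth or continuous piecewise affine model, the closed convex hull of the Jacobians will serve. Define
\[
\pi=f_{-1}-f_0+f_1,\qquad \Pi=\Phi_{-1}-\Phi_0+\Phi_1 .
\]
The set of steady states is $\sM=\{z\mid c+\pi(z)=0\}$.

\begin{rem}\label{rem:stack}
A time-separable model with $k$ lags and $m$ leads takes the form \eqref{eq:model} once we append the variables
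\[
\zeta_{j,t}=f_{j+1}(z_{t-1})+\zeta_{j+1,t-1},\qquad
\nu_{i,t}=\E_t[f_{-i-1}(z_{t+1})+\nu_{i+1,t+1}],
\]
for $1\le j<k$ and $1\le i<m$, with $\zeta_{k,t}=\nu_{m,t}=0$. This extends the device in DM's Lemma~2.1. The block rows of the enlarged $\pi$ sum to the original $\pi$, so the CRSC below is preserved, with the same $q$.
\end{rem}

\subsection{High-level assumptions}

For $\Phi\in\cS$ and $F\in\R^{p\times p}$, let
\[
K(\Phi,F)=\Phi_0-F\Phi_1,\qquad \cR(\Phi,F)=\Phi_{-1}K(\Phi,F)^{-1}.
\]
If $F$ is the expected response of $f_{-1}(z_{t+1})$ to $f_1(z_t)$, then $\cR(\Phi,F)$ is the response of $f_{-1}(z_t)$ to $f_1(z_{t-1})$.

\begin{defn}\label{def:class}
Let $r\in\{0,\dots,p\}$. The model belongs to class $\cE_r$ if the following hold.
\begin{enumerate}[label=($\cE$.\roman*),leftmargin=1.6cm]
\item There is a non-empty, compact and convex $\cF\subset\R^{p\times p}$ with $\jsr(\cF)<1$, such that $K(\Phi,F)$ is invertible and $\cR(\Phi,F)\in\cF$ for all $(\Phi,F)\in\cS\times\cF$.
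\item There is an $\alpha\in\R^{p\times r}$ of rank $r$ such that $c=\alpha\mu$ for some $\mu$, and every $\Phi\in\cS$ has $\Pi=\alpha\beta^\tr$ for some $\beta=\beta(\Phi)$.
\item Put $B(\Phi,F)=I_r+\beta^\tr[K(\Phi,F)-\Phi_{-1}]^{-1}\alpha$. There are $C<\infty$ and $\varrho<1$ such that
\[
\nm{B(\Phi^n,F_n)\cdots B(\Phi^1,F_1)}\le C\varrho^n
\]
whenever $\Phi^1,\dots,\Phi^n\in\cS$, $F_n\in\cF$, and $F_{t-1}=\cR(\Phi^t,F_t)$ for $2\le t\le n$.
\end{enumerate}
\end{defn}

The inverse in \Eiii{} exists because $K-\Phi_{-1}=(I-\cR)K$ and $\rho(\cR)<1$. Condition \Eii{} is DM's CRSC, imposed on the structural equations. It gives $\pi=\alpha\theta$ for a Lipschitz map $\theta:\R^p\to\R^r$. We set
\begin{equation}\label{eq:chi}
\chi(z)=\begin{bmatrix}\psi(z)\\ \theta(z)\end{bmatrix},\qquad
\psi(z)=\ap[f_1(z)-f_{-1}(z)].
\end{equation}

\begin{rem}
(i). Convexity of $\cF$ is how risk enters: an expected response is an average of responses in different future regimes.

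(ii). A sufficient condition for \Eiii{} is that $B(\cS\times\cF)$ have joint spectral radius less than one.

(iii). If $f_{-1}=0$ and $f_0$ is the identity, we may take $\cF=\{0\}$, and \Eiii{} becomes $\jsr(\{I_r+\beta^\tr\alpha\})<1$. This is DM's stability condition. Every model in their class therefore belongs to ours, when written in their first-order form with $f_0(z_t)$ in place of $z_t$.
\end{rem}

\subsection{Relationship to the linear model}

We say that a triple $\Phi$ satisfies the \emph{Blanchard--Kahn (BK) conditions} if
\begin{equation}\label{eq:BK}
-\Phi_{-1}\lambda^{-1}+\Phi_0-\Phi_1\lambda=(I-F\lambda^{-1})(K-\Phi_1\lambda)
\end{equation}
for some $F$ with $\rho(F)<1$ and some invertible $K$ with $\rho(K^{-1}\Phi_1)\le1$. The identity \eqref{eq:BK} says exactly that $K=K(\Phi,F)$ and $F=\cR(\Phi,F)$.

\begin{prop}\label{prop:lin}
\begin{enumerate}
\item If $\Phi$ satisfies the BK conditions, then $F$ and $K$ are unique.
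\item A linear model, with $\cS=\{\Phi\}$, belongs to $\cE_r$ if and only if $\Phi$ satisfies the BK conditions, $c\in\spn\Pi$, $\rk\Pi=r$, and $\det(K-\Phi_1\lambda)$ has $q$ roots at unity and all others outside the unit circle.
\item Such a $\Phi$ has a neighbourhood with the following property. Every model whose $\cS$ lies in it, and which satisfies \Eii{} with the same $\alpha$, belongs to $\cE_r$.
\end{enumerate}
\end{prop}

The class is not confined to nearly linear models: Examples \ref{ex:zlb} and \ref{ex:pih} allow kinks of any size.

\section{Granger--Johansen representation theory}\label{sec:rep}

We begin with uniqueness, which requires only \Ei.

\begin{thm}\label{thm:det}
Suppose \Ei{} holds.
\begin{enumerate}
\item There are $\cG_t$-measurable, uniformly bi-Lipschitz homeomorphisms $H_t$ of $\R^p$ such that
\begin{equation}\label{eq:svar}
H_t(z_t)=c+f_1(z_{t-1})+u_t
\end{equation}
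defines a solution of \eqref{eq:model}. No other solution is non-explosive. If the shocks are i.i.d., then $H_t=H$ is non-random and does not depend on $t$.
\item There are $C<\infty$ and $\varrho<1$, depending only on the model, such that non-explosive solutions with the same $z_0$, and with shocks $\{u_t\}$ and $\{u_t'\}$, satisfy
\begin{equation}\label{eq:news}
\nm{z_1'-z_1}\le C\sum_{j\ge0}\varrho^j\,\E_1\nm{u'_{1+j}-u_{1+j}} .
\end{equation}
\end{enumerate}
\end{thm}

Thus with i.i.d.\ shocks the exact solution is a time-separable nonlinear SVAR, driven additively by the structural shocks. Expectations alter only its left-hand side.

Theorem~\ref{thm:det} does not say that \eqref{eq:svar} is non-explosive. That is part of the next result. For any solution, define the \emph{common trends} and the forecast errors by
\[
\tau_t=\ap[f_1(z_t)-\E_tf_{-1}(z_{t+1})],\qquad
\eta_t=f_{-1}(z_t)-\E_{t-1}f_{-1}(z_t).
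\]

\begin{thm}\label{thm:gjrt}
Suppose the model belongs to $\cE_r$. Then $\chi$ is a bi-Lipschitz homeomorphism of $\R^p$, and the following hold for some $C<\infty$ and $\varrho<1$ that depend only on the model.
\begin{enumerate}
\item For every $z_0$ and every non-explosive shock process there is exactly one non-explosive solution. It satisfies
\begin{equation}\label{eq:gjrt}
z_t=\chi^{-1}\left(\begin{bmatrix}\tau_t\\-\mu\end{bmatrix}+\xi_t\right),\qquad
\tau_t=\tau_1+\ap\sum_{s=2}^t(u_s-\eta_s).
\end{equation}
\item With $N_t=\sum_{j\ge0}\varrho^j\E_t\nm{u_{t+j}}$,
\[
\nm{\xi_t}\le C\Bigl[\varrho^t\dist(z_0,\sM)+\sum_{s=1}^t\varrho^{t-s}N_s\Bigr],\qquad
\nm{\eta_t}\le C(N_t+\E_{t-1}N_t).
\]
\item The model is \emph{convergent absent news}: if $\cG_1=\dots=\cG_n$, and two non-explosive solutions have the same shocks from date $2$ onwards and have $\tau_1=\tau_1'$, then $\nm{z_n'-z_n}\le C\varrho^n\nm{z_1'-z_1}$.
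\end{enumerate}
\end{thm}

\begin{rem}
(i). The steady states form the $q$-dimensional manifold $\sM=\chi^{-1}(\R^q\times\{-\mu\})$. If the shocks are zero after some fixed date, $z_t$ converges geometrically to a point of $\sM$.

(ii). If $\{u_t\}$ has uniformly bounded moments of some order above two, then so does $\{\xi_t\}$, and $\max_{t\le n}\nm{\xi_t}=o_p(n^{1/2})$. So $\theta$ gives the nonlinear cointegrating relations. Both $\theta$ and $\chi$ can be read from the structural equations, without solving the model.

(iii). If $\{u_t\}$ is a martingale difference sequence, then $\{\tau_t\}$ is a martingale. If $\ap f_{-1}=0$, then $\Delta\tau_t=\ap u_t$, as in DM. Otherwise the increments of the trends may depend on the state.
\end{rem}

\section{Consequences of the representation theorem}\label{sec:cons}

\subsection{The limiting common trends}

We now suppose that $q\ge1$, and that the model is approximately linear far from finitely many thresholds.

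\begin{assREG}
There are nonzero $a_1,\dots,a_J\in\R^p$, whose orthogonal hyperplanes divide $\R^p$ into open cells $\sZ^{(\ell)}$, and triples $\Phi^{(\ell)}\in\cS$, such that:
\begin{enumerate}
\item $f_i(z_n+d)-f_i(z_n)\to\Phi_i^{(\ell)}d$ for all $i$ and $d$, whenever $z_n\in\sZ^{(\ell)}$ and $\min_j|a_j^\tr z_n|\to\infty$;
\item $a_j\notin\spn\beta(\Phi^{(\ell)})$ for all $j$ and $\ell$.
\end{enumerate}
\end{assREG}

Part (i) covers the piecewise linear and threshold affine functions of DM. Part (ii) says that every threshold variable trends in every regime.

\begin{assERR}
The shocks are i.i.d.\ with mean zero and finite variance $\Sigma$. Their support has non-empty interior relative to $\spn\Sigma$, and $\rk[\ap(I-F)\Sigma]=q$ for all $F\in\cF$.
\end{assERR}

The rank condition is automatic if $\Sigma$ is nonsingular. In a model of class $\cE_r$, each $\Phi^{(\ell)}$ satisfies the BK conditions (Lemma~\ref{lem:chi}). Write $F^{(\ell)}$ for its matrix $F$ in \eqref{eq:BK}.

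\begin{thm}\label{thm:limit}
Suppose the model belongs to $\cE_r$, and REG and ERR hold. Then
\[
m(\tau)=\lim_{s\to\infty}s^{-1}\chi^{-1}(s\tau,0)
\]
exists for all $\tau\in\R^q$. There is a finite union $\cH$ of hyperplanes through the origin such that $m$ maps each component of $\R^q\setminus\cH$ into a single cell. Let $\ell(\tau)$ index that cell, with any fixed value on $\cH$, and put $\sigma(\tau)=\ap(I-F^{(\ell(\tau))})$. Then on $D[0,1]$,
\[
n^{-1/2}\Bigl(\sum_{t\le\lfloor n\lambda\rfloor}u_t,\ \tau_{\lfloor n\lambda\rfloor},\ z_{\lfloor n\lambda\rfloor}\Bigr)
\rightsquigarrow\bigl(U(\lambda),\,T(\lambda),\,m[T(\lambda)]\bigr),
\]
where $U$ is a Brownian motion with variance $\Sigma$, and $(T,U)$ is the weak solution, unique in law, of
\begin{equation}\label{eq:sde}
\mathrm dT=\sigma(T)\,\mathrm dU,\qquad T(0)=0 .
\end{equation}
\end{thm}

In DM's class $F^{(\ell)}=0$, so that $T=\ap U$ and all the nonlinearity is in $m$. Expectations add a second nonlinearity, in the law of the trends themselves.

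\subsection{Long-run identifying restrictions}

Let $\{z_t'\}$ be the non-explosive solution obtained when a fixed \emph{impulse} $h\in\R^p$ is added to $u_1$. We call $h$ \emph{neutral}, for a given $z_0$ and shock process, if $\tau_1'=\tau_1$ almost surely.

\begin{thm}\label{thm:lr}
Suppose the model belongs to $\cE_r$.
\begin{enumerate}
\item Almost surely there is an $F\in\cF$ such that, for all $t\ge1$,
\[
\E_1(\tau_t'-\tau_t)=\ap(I-F)h,\qquad
\E_1\nm{z_t'-z_t}\ge C^{-1}\nm{\ap(I-F)h}.
\]
\item If REG and ERR hold and $h$ is neutral for every $z_0$, then
\[
h\in\bigcap_{\tau\notin\cH}(I-F^{(\ell(\tau))})^{-1}\spn\alpha .
\]
\end{enumerate}
\end{thm}

By part (i), the effect of a non-neutral impulse never dies out in mean norm. By Theorem~\ref{thm:gjrt}(iii), that of a neutral impulse decays geometrically for as long as no news arrives.

Suppose that $u_t=\Upsilon\varepsilon_t$, and that the structural shocks attached to some columns $\Upsilon_{(1)}$ of $\Upsilon$ are to be neutral in every state. If $\ap f_{-1}=0$, this is DM's restriction $\ap\Upsilon_{(1)}=0$. In general it requires
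\[
\ap(I-F^{(\ell)})\Upsilon_{(1)}=0
\]
in every regime that the trends visit. This can be more restrictive than in a linear model, and Example~\ref{ex:pih} shows that it may have no nonzero solution.

\section{Application to piecewise linear models}\label{sec:pl}

We call the model \emph{piecewise linear} if
\[
f_i(z)=\Phi_i^+z^++\Phi_i^-z^-,
\]
where $z^+=\max\{z,0\}$ and $z^-=\min\{z,0\}$ coordinatewise. Up to a linear change of variables, these are the piecewise linear functions of DM. They allow as many as $p$ occasionally binding constraints. Throughout this section
\[
\cS=\{\Phi(s)\mid s\in[0,1]^p\},\qquad
\Phi_i(s)=\Phi_i^+\diag(s)+\Phi_i^-[I-\diag(s)].
\]
The \emph{regimes} are the triples $\Phi(s)$ with $s\in\{0,1\}^p$.

\subsection{Necessity of the conditions}

\begin{defn}
The model is \emph{uniformly determinate} if there is a $C<\infty$ with the following property. On every filtered probability space, any two non-explosive solutions with the same $z_0$, and the same shocks from date $2$ onwards, satisfy $\nm{z_1'-z_1}\le C\nm{u_1'-u_1}$ almost surely.
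\end{defn}

This asks for uniqueness and bounded impact multipliers. It does not ask for existence, and it says nothing about responses to future shocks.

\begin{thm}\label{thm:nec}
Consider a piecewise linear model.
\begin{enumerate}
\item Suppose some regime satisfies the BK conditions. Then the model is uniformly determinate if and only if \Ei{} holds.
\item Suppose \Eii{} holds. Then the model belongs to $\cE_r$ if and only if some regime satisfies the BK conditions, and the model is uniformly determinate and convergent absent news.
\item If the model belongs to $\cE_r$, there is a smallest set $\cF_{\min}$ satisfying \Ei. An impulse is neutral for every $z_0$ and every shock process if and only if it lies in $\bigcap_{F\in\cF_{\min}}(I-F)^{-1}\spn\alpha$.
\end{enumerate}
\end{thm}

\begin{rem}
(i). A reference regime satisfying the BK conditions is also assumed by Guerrieri and Iacoviello (2015) and Holden (2023). The set $\cF_{\min}$ is obtained from its matrix $F$ by repeatedly applying $\cR(\cS,\cdot)$ and taking convex hulls, and then taking the closure.

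(ii). Under the hypothesis of part (i), uniform determinacy implies \eqref{eq:news}. Such a model must discount anticipated shocks geometrically.

(iii). Necessity refers to the first-moment growth restriction adopted here. Other restrictions, such as boundedness, need not give the same criterion.
\end{rem}

\subsection{Examples}

The claims in these examples are verified in Appendix~\ref{app:ex}. We write $g(y)=\gamma^+y^++\gamma^-y^-$.

\begin{example}[risk matters for determinacy]\label{ex:risk}
Consider
\begin{align*}
x_t&=2(y_t^+-v_{t-1})+u_{1t}, & v_t&=\E_ty_{t+1}^++u_{3t},\\
y_t&=2w_{t-1}+u_{2t}, & w_t&=\E_tx_{t+1}^++u_{4t}.
\end{align*}
The regime with $x,y<0$ satisfies the BK conditions. There is exactly one perfect-foresight solution for every initial value and every deterministic sequence of shocks. Yet for some bounded i.i.d.\ shocks there is a continuum of bounded solutions.
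\end{example}

\begin{example}[a lower bound with a trending natural rate]\label{ex:zlb}
Let $y_t$ be inflation and $x_t$ the natural rate of interest. Let $g(y_t)$ be the effective stance of monetary policy, where $\gamma^+>1$, and $\gamma^-\ge0$ reflects the strength of unconventional policy. The Fisher equation gives
\[
g(y_t)=x_t+\E_ty_{t+1}+u_{1t},\qquad x_t=x_{t-1}+u_{2t}.
\]
This model belongs to $\cE_1$ if and only if $\gamma^->1$. Its trend is then $x_t$, and its cointegrating relation is $x+y-g(y)$.
\end{example}

\begin{example}[permanent income with a kink]\label{ex:pih}
Let $-y_t$ be marginal utility and $g(y_t)$ consumption, both measured from the kink, with $\gamma^\pm>0$. Let $a_t$ denote assets, and let the gross interest rate $R>1$ equal the reciprocal of the discount factor. With shocks to preferences and income,
\[
y_t=\E_ty_{t+1}+u_{1t},\qquad a_t+g(y_t)=Ra_{t-1}+u_{2t}.
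\]
This model belongs to $\cE_1$ and satisfies REG for all such parameter values. Put $\kappa=(R-1)/R$. Under ERR, $n^{-1/2}y_{\lfloor n\lambda\rfloor}\rightsquigarrow T(\lambda)$, where
\[
\mathrm dT=\kappa\,(\mathrm dU_2/\gamma^{\pm}-\mathrm dU_1)\quad\text{on }\{\pm T>0\}.
\]
If $\gamma^+\ne\gamma^-$, no nonzero impulse is neutral in every state, although the CRSC holds and there is only one trend.

With income shocks alone, $T$ is an oscillating Brownian motion, and
\[
\Pb\{a_n>0\}\to\frac{\gamma^+}{\gamma^++\gamma^-}.
\]
Suppose instead that the model is solved at each date as if no further shocks would occur, as in the piecewise linear method of Guerrieri and Iacoviello (2015). Then $a_t$ is a random walk and the limit is $1/2$. The discrepancy does not shrink with the variance of the shocks.
\end{example}

\section{Conclusion}\label{sec:concl}

We have given conditions under which a Lipschitz, time-separable rational expectations model has a unique non-explosive solution with a Granger--Johansen representation. For piecewise linear models satisfying the CRSC, they are exact in the sense of Theorem~\ref{thm:nec}. The cointegrating relations of such a model depend only on its steady states. Its permanent shocks depend also on how agents discount the future in each regime. The CRSC on the structural equations is therefore not enough to justify long-run identifying restrictions, although it does so when expectations are absent from the equations that determine the trends.

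\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Al-Sadoon, M.~M. (2018): ``The linear systems approach to linear rational expectations models,'' \emph{Econometric Theory}, 34, 628--658.

Ascari, G. and S. Mavroeidis (2022): ``The unbearable lightness of equilibria in a low interest rate environment,'' \emph{Journal of Monetary Economics}, 127, 1--17.

Barth\'elemy, J. and M. Marx (2017): ``Solving endogenous regime switching models,'' \emph{Journal of Economic Dynamics and Control}, 77, 1--25.

Barth\'elemy, J. and M. Marx (2019): ``Monetary policy switching and indeterminacy,'' \emph{Quantitative Economics}, 10, 353--385.

Bass, R.~F. and \'E. Pardoux (1987): ``Uniqueness for diffusions with piecewise constant coefficients,'' \emph{Probability Theory and Related Fields}, 76, 557--572.

Blanchard, O.~J. and C.~M. Kahn (1980): ``The solution of linear difference models under rational expectations,'' \emph{Econometrica}, 48, 1305--1311.

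Blanchard, O.~J. and D. Quah (1989): ``The dynamic effects of aggregate demand and supply disturbances,'' \emph{American Economic Review}, 79, 655--673.

Blanchard, O.~J. and M.~W. Watson (1982): ``Bubbles, rational expectations and financial markets,'' NBER Working Paper 945.

Cherny, A.~S. (2002): ``On the uniqueness in law and the pathwise uniqueness for stochastic differential equations,'' \emph{Theory of Probability and its Applications}, 46, 406--419.

Cho, S. (2021): ``Determinacy and classification of Markov-switching rational expectations models,'' \emph{Journal of Economic Dynamics and Control}, 127, 104115.

Cho, S. and A. Moreno (2011): ``The forward method as a solution refinement in rational expectations models,'' \emph{Journal of Economic Dynamics and Control}, 35, 257--272.

Duffy, J.~A. and X. Jiao (2025): ``Inference on common trends in a cointegrated nonlinear SVAR,'' arXiv:2507.22869.

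Duffy, J.~A. and S. Mavroeidis (2024): ``Common trends and long-run identification in nonlinear structural VARs,'' arXiv:2404.05349.

Duffy, J.~A. and S. Mavroeidis (2026): ``Identification in (endogenously) nonlinear SVARs is easier than you think,'' arXiv:2604.07718.

Duffy, J.~A., S. Mavroeidis and S. Wycherley (2022): ``Cointegration with occasionally binding constraints,'' arXiv:2211.09604.

Farmer, R.~E.~A., D.~F. Waggoner and T. Zha (2009): ``Understanding Markov-switching rational expectations models,'' \emph{Journal of Economic Theory}, 144, 1849--1867.

Gourieroux, C., J.-J. Laffont and A. Monfort (1980): ``Coherency conditions in simultaneous linear equation models with endogenous switching regimes,'' \emph{Econometrica}, 48, 675--695.

Guerrieri, L. and M. Iacoviello (2015): ``OccBin: a toolkit for solving dynamic models with occasionally binding constraints easily,'' \emph{Journal of Monetary Economics}, 70, 22--38.

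Hall, R.~E. (1978): ``Stochastic implications of the life cycle--permanent income hypothesis: theory and evidence,'' \emph{Journal of Political Economy}, 86, 971--987.

Holden, T.~D. (2023): ``Existence and uniqueness of solutions to dynamic models with occasionally binding constraints,'' \emph{Review of Economics and Statistics}, 105, 1481--1499.

Johansen, S. (1995): \emph{Likelihood-Based Inference in Cointegrated Vector Autoregressive Models}, Oxford University Press.

Jungers, R. (2009): \emph{The Joint Spectral Radius: Theory and Applications}, Springer.

Keilson, J. and J.~A. Wellner (1978): ``Oscillating Brownian motion,'' \emph{Journal of Applied Probability}, 15, 300--310.

King, R.~G., C.~I. Plosser, J.~H. Stock and M.~W. Watson (1991): ``Stochastic trends and economic fluctuations,'' \emph{American Economic Review}, 81, 819--840.

Kurtz, T.~G. and P. Protter (1991): ``Weak limit theorems for stochastic integrals and stochastic differential equations,'' \emph{Annals of Probability}, 19, 1035--1070.

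Protasov, V.~Yu. (1996): ``The joint spectral radius and invariant sets of linear operators,'' \emph{Fundamentalnaya i Prikladnaya Matematika}, 2, 205--231.
\par}

\appendix

\section{Auxiliary lemmas}\label{app:aux}

Assume \Ei. There is then a norm on $\R^p$ in which every $F\in\cF$ has operator norm at most some $\varrho<1$ (Jungers, 2009, Prop.~1.4). Since all norms are equivalent, we use this one in Appendices \ref{app:aux} and \ref{app:main}. We increase $\varrho<1$ when needed. We also use the fact that a bi-Lipschitz map $\R^p\to\R^p$ is onto: its image is closed, and is open by invariance of domain.

Let $\cV$ be the set of maps $V:\R^p\to\R^p$ such that
\[
V(x')-V(x)\in\{F(x'-x)\mid F\in\cF\}\quad\text{for all }x,x'.
\]
Its members are $\varrho$-Lipschitz. It is closed under locally uniform convergence, under translation of the argument and, because $\cF$ is compact and convex, under averaging. For $V\in\cV$ define
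\[
H_V=f_0-V\circ f_1,\qquad \cT V=f_{-1}\circ H_V^{-1}.
\]
We write $\nm{\cdot}_\infty$ for the supremum norm over $\R^p$.

\begin{lem}\label{lem:graph}
The maps $H_V$ are uniformly bi-Lipschitz homeomorphisms, and $\cT$ maps $\cV$ continuously into itself. If $V,V'\in\cV$, $z=H_V^{-1}(x)$ and $\delta=\nm{(V-V')(f_1(z))}$, then
\begin{equation}\label{eq:contr}
\nm{H_V^{-1}(x)-H_{V'}^{-1}(x)}\le C\delta,\qquad
\nm{\cT V(x)-\cT V'(x)}\le\varrho\delta .
\end{equation}
There is a $V^0\in\cV$ with $\cT V^0=V^0$ and $V^0(0)=0$.
\end{lem}

\begin{proof}
For any $z,z'$ there is a $(\Phi,F)\in\cS\times\cF$ with
\[
H_V(z')-H_V(z)=K(\Phi,F)(z'-z),\qquad f_{-1}(z')-f_{-1}(z)=\Phi_{-1}(z'-z).
\]
By compactness $K$ and $K^{-1}$ are bounded, which gives the first claim. The increments of $\cT V$ are given by the matrices $\cR(\Phi,F)\in\cF$, so $\cT V\in\cV$.

Put $x'=H_{V'}(z)=x+(V-V')(f_1(z))$. Then $H_V^{-1}(x)=H_{V'}^{-1}(x')$ and $\cT V(x)=\cT V'(x')$. This proves \eqref{eq:contr}, and continuity follows because $\cV$ is equicontinuous. Finally, $\{V\in\cV\mid V(0)=0\}$ is non-empty, convex, compact and preserved by $\cT$. The Schauder--Tychonoff theorem gives $V^0$.
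\end{proof}

\begin{lem}\label{lem:policy}
To each non-explosive $\{u_t\}$ there correspond $\cG_t$-measurable random elements $V_t$ of $\cV$ with
\begin{equation}\label{eq:V}
V_t(b)=\E_t(\cT V_{t+1})(b+u_{t+1}),\qquad b\in\R^p .
\end{equation}
Zero shocks give $V_t=V^0$, and i.i.d.\ shocks give a non-random $V_t=V$. For two shock processes,
\begin{equation}\label{eq:Vdiff}
\nm{V_t'-V_t}_\infty\le\sum_{j\ge1}\varrho^j\E_t\nm{u'_{t+j}-u_{t+j}} .
\end{equation}
\end{lem}

\begin{proof}
We compute \eqref{eq:V} using a regular conditional distribution of $(V_{t+1},u_{t+1})$, so that it also holds for $\cG_t$-measurable $b$. Set $V_t^n=V^0$ for $t\ge n$, and define $V_t^n\in\cV$ for $t<n$ by \eqref{eq:V}. We have $\nm{V_n^{n+1}-V^0}_\infty\le\varrho\E_n\nm{u_{n+1}}$. Backward induction with \eqref{eq:contr} gives
\[
\nm{V_t^{n+1}-V_t^n}_\infty\le\varrho^{n+1-t}\E_t\nm{u_{n+1}},\qquad t\le n .
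\]
These bounds are summable in $n$, almost surely and in mean. So $V_t^n$ converges to a solution $V_t$ of \eqref{eq:V}. The same induction proves \eqref{eq:Vdiff} for each $n$, and hence in the limit. For i.i.d.\ shocks, $V_t^n$ is non-random and depends only on $n-t$.
\end{proof}

The next two lemmas rest on the identity
\begin{equation}\label{eq:id}
(I-F)\Phi_1=[K(\Phi,F)-\Phi_{-1}]+\Pi .
\end{equation}

\begin{lem}\label{lem:chi}
Suppose the model belongs to $\cE_r$. Then every $\Phi\in\cS$ satisfies the BK conditions, with $F\in\cF$. The matrix $G=\Phi_1K^{-1}$ has $q$ eigenvalues equal to one and $r$ inside the unit circle, and
\[
X(\Phi)=\begin{bmatrix}\ap(\Phi_1-\Phi_{-1})\\ \beta^\tr\end{bmatrix}
\]
is invertible. The map $\chi$ is a bi-Lipschitz homeomorphism.
\end{lem}

\begin{proof}
By Brouwer's theorem, $\cR(\Phi,\cdot)$ has a fixed point $F\in\cF$. Applying \Eiii{} to a constant sequence gives $\rho(B)<1$ for $B=B(\Phi,F)$. Since $K-\Phi_{-1}=(I-F)K$, \eqref{eq:id} yields
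\begin{equation}\label{eq:similar}
(I-F)G(I-F)^{-1}=I+\alpha\beta^\tr(K-\Phi_{-1})^{-1}.
\end{equation}
The right side acts as $B$ on $\spn\alpha$ and as the identity on $\R^p/\spn\alpha$. This gives the eigenvalues of $G$, and so the BK conditions.

Suppose $X(\Phi)d=0$. By \eqref{eq:id}, $(I-F)(\Phi_1-K)d=\Pi d=0$, so $Kd=\Phi_1d$. Hence $\ap(K-\Phi_{-1})d=0$, and $(K-\Phi_{-1})d=\alpha v$ for some $v$. Then $(B-I_r)v=\beta^\tr d=0$, so $v=0$ and $d=0$. Finally, each increment of $\chi$ has the form $X(\Phi)(z'-z)$, and $\cS$ is compact.
\end{proof}

\begin{lem}\label{lem:settle}
Suppose the model belongs to $\cE_r$. Let $V_1,\dots,V_n\in\cV$ and $u_2,\dots,u_n\in\R^p$ satisfy $V_{t-1}=(\cT V_t)(\cdot+u_t)$. Let $\{z_t\}$ and $\{z_t'\}$ both satisfy $H_{V_t}(z_t)=f_1(z_{t-1})+u_t$ for $2\le t\le n$. If $\ap(f_1-V_1\circ f_1)$ takes the same value at $z_1$ and $z_1'$, then
\[
\nm{z_n'-z_n}\le C\varrho^n\nm{z_1'-z_1}.
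\]
\end{lem}

\begin{proof}
Let $d_t=z_t'-z_t$, and choose $\Phi^t$ as in \eqref{eq:secant}. Choose $F_n\in\cF$ so that
\begin{equation}\label{eq:Ft}
V_t(f_1(z_t'))-V_t(f_1(z_t))=F_t\Phi_1^td_t
\end{equation}
holds at $t=n$. Put $F_{t-1}=\cR(\Phi^t,F_t)$ and $K_t=K(\Phi^t,F_t)$. If \eqref{eq:Ft} holds at some $t\ge2$, then $K_td_t=\Phi_1^{t-1}d_{t-1}$. Also $V_{t-1}(f_1(z_{t-1}))=f_{-1}(z_t)$, and likewise for $z'$. So the left side of \eqref{eq:Ft} at $t-1$ is $\Phi_{-1}^td_t=F_{t-1}\Phi_1^{t-1}d_{t-1}$. Thus \eqref{eq:Ft} holds for all $t$.

Let $w_t=(K_t-\Phi_{-1}^t)d_t$ and $\beta_t=\beta(\Phi^t)$. By \eqref{eq:id},
\begin{equation}\label{eq:w}
w_{t+1}=(I-F_t)K_{t+1}d_{t+1}=(I-F_t)\Phi_1^td_t=w_t+\alpha\beta_t^\tr d_t .
\end{equation}
The hypothesis says that $\ap(I-F_1)\Phi_1^1d_1=0$. By \eqref{eq:id} this means $w_1=\alpha v$ for some $v$. Then \eqref{eq:w} gives
\[
w_n=\alpha B(\Phi^{n-1},F_{n-1})\cdots B(\Phi^1,F_1)v .
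\]
The result follows from \Eiii, because $\nm{w_t}$ and $\nm{d_t}$ are uniformly comparable.
\end{proof}

\section{Proofs of high-level results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Absorb $c$ into $u_t$. Take $V_t$ from Lemma~\ref{lem:policy}, and put
\[
H_t=H_{V_t},\qquad Y_t=\cT V_t,\qquad x_t=f_1(z_{t-1})+u_t .
\]
The recursion $z_t=H_t^{-1}(x_t)$ defines an adapted, integrable process with $f_{-1}(z_t)=Y_t(x_t)$. By \eqref{eq:V}, $\E_tf_{-1}(z_{t+1})=V_t(f_1(z_t))$, so it solves \eqref{eq:model}.

Now let $\{z_t\}$ be any non-explosive solution, and put $e_t=f_{-1}(z_t)-Y_t(x_t)$. This is non-explosive, because $\nm{Y_t-V^0}_\infty$ is so by \eqref{eq:contr} and \eqref{eq:Vdiff}. By \eqref{eq:V}, the model reads $H_t(z_t)=x_t+\E_te_{t+1}$. Hence
\[
\nm{e_t}=\nm{Y_t(x_t+\E_te_{t+1})-Y_t(x_t)}\le\varrho\,\E_t\nm{e_{t+1}} .
\]
So $\E\nm{e_t}\le\varrho^j\E\nm{e_{t+j}}\to0$ as $j\to\infty$, and $H_t(z_t)=x_t$. This proves (i). Part (ii) follows from \eqref{eq:contr} and \eqref{eq:Vdiff}.
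\end{proof}

By Lemma~\ref{lem:chi}, a model in $\cE_r$ has a steady state. Moving the origin there leaves $\cS$ unchanged, preserves REG, and shifts $\chi$ and $\tau_t$ by matching constants. In the next three proofs we therefore take $c=0$ and $\mu=0$.

\begin{proof}[Proof of Theorem \ref{thm:gjrt}]
The claim about $\chi$ is in Lemma~\ref{lem:chi}.

\emph{Step 1: no shocks.} Let $\Gamma=H_{V^0}^{-1}\circ f_1$. Each $\bar z\in\sM$ is a constant solution for zero shocks. So Theorem~\ref{thm:det} gives $\Gamma(\bar z)=\bar z$, that is,
\begin{equation}\label{eq:ss}
V^0(f_1(\bar z))=f_{-1}(\bar z),\qquad \bar z\in\sM .
\end{equation}
Define $\tau^0=\ap(f_1-V^0\circ f_1)$ and $P(z)=\chi^{-1}(\tau^0(z),0)\in\sM$. By \eqref{eq:ss}, $\tau^0=\psi$ on $\sM$. Hence $P$ fixes $\sM$ and $\tau^0\circ P=\tau^0$. As $P$ is Lipschitz, $\nm{z-P(z)}\le C\dist(z,\sM)$. Lemma~\ref{lem:settle}, applied to the orbits of $z$ and $P(z)$, now gives
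\begin{equation}\label{eq:attract}
\dist(\Gamma^n(z),\sM)\le C\varrho^n\dist(z,\sM).
\end{equation}

\emph{Step 2: distance from $\sM$.} Let $\{z_t\}$ follow \eqref{eq:svar}, and put $\delta_t=\dist(z_t,\sM)$. We have
\[
H_{V^0}(z_t)=f_1(z_{t-1})+u_t+(V_t-V^0)(f_1(z_t)),
\]
so $\nm{z_t-\Gamma(z_{t-1})}\le CN_t$ by \eqref{eq:Vdiff}. Fix $n$ such that the factor $C\varrho^n$ in \eqref{eq:attract} is at most $1/2$. Since $\Gamma$ is Lipschitz,
\[
\delta_{t+n}\le\tfrac12\delta_t+C\sum_{s=t+1}^{t+n}N_s,\qquad
\delta_t\le C\delta_0+C\sum_{s\le t}N_s\quad(t<n).
\]
Iterating, and increasing $\varrho$, we obtain $\delta_t\le C[\varrho^t\delta_0+\sum_{s\le t}\varrho^{t-s}N_s]$.

\emph{Step 3: the representation.} Premultiply \eqref{eq:model} by $\ap$ and use $\ap\pi=0$. This gives
\begin{equation}\label{eq:tau}
\tau_t=\ap[f_1(z_{t-1})+u_t-f_{-1}(z_t)],
\end{equation}
whence $\Delta\tau_t=\ap(u_t-\eta_t)$. Next,
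\[
\xi_t=\chi(z_t)-\begin{bmatrix}\tau_t\\0\end{bmatrix}
=\begin{bmatrix}\ap[V_t(f_1(z_t))-f_{-1}(z_t)]\\ \theta(z_t)\end{bmatrix}.
\]
The maps $V^0\circ f_1-f_{-1}$ and $\theta$ are Lipschitz and vanish on $\sM$. So $\nm{\xi_t}\le C(\delta_t+N_t)$, which is the first bound in (ii). With $b=f_1(z_{t-1})$, which is $\cG_{t-1}$-measurable,
\[
\nm{f_{-1}(z_t)-V^0(b)}=\nm{Y_t(b+u_t)-V^0(b)}\le\varrho N_t .
\]
This gives the second bound. As $\{N_t\}$ is non-explosive, so are $\{\tau_t\}$, $\{\xi_t\}$ and $\{z_t\}$. Uniqueness follows from Theorem~\ref{thm:det}.

\emph{Step 4.} In (iii) the two solutions share the same $V_t$, and the expectation in \eqref{eq:V} is trivial for $t<n$. Lemma~\ref{lem:settle} therefore applies along almost every sample path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Here $V_t=V$. Write $Y=\cT V$, let $u$ be a generic shock, and put $\tau_0=\ap(f_1-V\circ f_1)(z_0)$. Then $\{\tau_t\}$ is a martingale with increments $\Delta\tau_t=S(z_{t-1},u_t)$, where
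\[
S(z,u)=\ap[u-Y(f_1(z)+u)+V(f_1(z))],\qquad \nm{S(z,u)}\le C(1+\nm u).
\]
Also $N_t\le C+\nm{u_t}$. Hence $\sup_t\E\nm{\xi_t}<\infty$ and $\max_{t\le n}\nm{\xi_t}=o_p(n^{1/2})$.

\emph{Step 1: the map $m$.} Let $z\in\sZ^{(\ell)}$. Applying REG(i) with $z_n=nz$ and $d=z$, and averaging over $n$, gives $s^{-1}\chi(sz)\to X(\Phi^{(\ell)})z$. The maps $s^{-1}\chi(s\,\cdot)$ are uniformly bi-Lipschitz. They therefore converge locally uniformly to a bi-Lipschitz map, and their inverses converge locally uniformly to its inverse. So $m$ exists and is continuous.

When $m(\tau)$ lies in the closure of $\sZ^{(\ell)}$, it equals $M^{(\ell)}\tau$, where $M^{(\ell)}$ comprises the first $q$ columns of $X(\Phi^{(\ell)})^{-1}$. These span $\ker\beta(\Phi^{(\ell)})^\tr$, so $a_j^\tr M^{(\ell)}\ne0$ by REG(ii). Take $\cH$ to be the union of the hyperplanes $\{\tau\mid a_j^\tr M^{(\ell)}\tau=0\}$. Off $\cH$, $m$ avoids all cell boundaries, as required.

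\emph{Step 2: the solution deep inside a regime.} Let $\bar z_n\in\sM\cap\sZ^{(\ell)}$ have $\min_j|a_j^\tr\bar z_n|\to\infty$. Let $F,K,G$ be the matrices associated with $\Phi^{(\ell)}$ in Lemma~\ref{lem:chi}. Put $\bar x_n=f_1(\bar z_n)$ and
\[
D_n(h)=Y(\bar x_n+h)-f_{-1}(\bar z_n)-Fh .
\]
We claim that $D_n\to0$ locally uniformly. The $D_n$ are uniformly Lipschitz, and $D_n(0)$ is bounded by \eqref{eq:ss} and $\nm{Y-V^0}_\infty<\infty$. Fix $h$, and let $\hat z_n=\bar z_n+K^{-1}h$. By REG(i), $\E u=0$ and $\Phi_0^{(\ell)}K^{-1}-FG=I$,
\begin{align*}
H_V(\hat z_n)&=\bar x_n+h-\E D_n(Gh+u)+o(1),\\
Y(H_V(\hat z_n))&=f_{-1}(\hat z_n)=f_{-1}(\bar z_n)+Fh+o(1).
\end{align*}
Since $Y$ is $\varrho$-Lipschitz, $\nm{D_n(h)}\le\varrho\E\nm{D_n(Gh+u)}+o(1)$. The function $L=\limsup_n\nm{D_n}$ has linear growth, and Fatou's lemma gives $L(h)\le\varrho\E L(Gh+u)$. Iterating this, and using $\rho(G)\le1$, shows that $L=0$.

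\emph{Step 3: time spent near $\cH$.} Let $a\in\R^q$ be a unit normal to one of the hyperplanes in $\cH$. We first show that
\begin{equation}\label{eq:ell}
c_0=\inf_z\E[a^\tr S(z,u)]^2>0 .
\end{equation}
By ERR, the compact convex set $\{a^\tr\ap(I-F)\Sigma\mid F\in\cF\}$ excludes zero. So there is an $e\in\spn\Sigma$ with $a^\tr\ap(I-F)e\ge1$ for all $F\in\cF$. Hence
\[
a^\tr[S(z,v+se)-S(z,v)]\ge s\quad\text{for all }z,\ v\text{ and }s\ge0 .
\]
If \eqref{eq:ell} failed, the Arzel\`a--Ascoli theorem would give a limit of functions $a^\tr S(z,\cdot)$ that has this property and vanishes on the support of $u$. That is impossible, since the support has interior relative to $\spn\Sigma$.

Let $y_t=a^\tr\tau_t$. For $A$ large, $\E_{t-1}[(\Delta y_t)^2\mathbf 1\{|\Delta y_t|\le A\}]\ge c_0/2$. Let $\phi$ be the convex function with $\phi(0)=\phi'(0)=0$ and $\phi''=\mathbf 1_{[-2A,2A]}$. Then $\E_{t-1}\phi(y_t)-\phi(y_{t-1})\ge(c_0/4)\mathbf 1\{|y_{t-1}|\le A\}$. Since $|\phi'|\le2A$,
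\[
\frac{c_0}{4}\sum_{t<n}\Pb\{|y_t|\le A\}\le2A\,\E|y_n-y_0|\le CAn^{1/2}.
\]
Thus for each $\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:occ}
n^{-1}\sum_{t<n}\Pb\{\dist(\tau_t,\cH)\le\epsilon n^{1/2}\}\le C\epsilon .
\end{equation}

\emph{Step 4: approximating the increments.} The function $Q(z,\tau)=\E\nm{S(z,u)-\sigma(\tau)u}^2$ is bounded. For fixed $\epsilon\in(0,1)$, we claim that as $n\to\infty$ it tends to zero uniformly over
\begin{equation}\label{eq:good}
\dist(\tau,\cH)\ge\epsilon n^{1/2},\qquad \nm\tau\le n^{1/2}/\epsilon,\qquad \nm{\chi(z)-(\tau,0)}\le1/\epsilon .
\end{equation}
Take any sequence $(z^{(n)},\tau^{(n)})$ of such points. Along a subsequence, $n^{-1/2}\tau^{(n)}\to\tau^*\notin\cH$. Put $\bar z_n=\chi^{-1}(\tau^{(n)},0)$. Then $n^{-1/2}\bar z_n\to m(\tau^*)$, which lies in an open cell, so Step~2 applies. Also $h_n=f_1(z^{(n)})-\bar x_n$ is bounded. For large $n$,
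\[
S(z^{(n)},u)-\sigma(\tau^{(n)})u=-\ap[D_n(h_n+u)-\E D_n(h_n+u)],
\]
which tends to zero in mean square by dominated convergence. This proves the claim.

By \eqref{eq:occ} and Markov's inequality, the expected fraction of dates $t<n$ at which $(z_t,\tau_t)$ violates \eqref{eq:good} is eventually at most $C\epsilon$. Hence $n^{-1}\sum_{t<n}\E Q(z_t,\tau_t)\to0$. Let $T_n$ and $U_n$ be the standardised trends and partial sums. As $\sigma$ is invariant under positive scaling, Doob's inequality gives
\begin{equation}\label{eq:approx}
\sup_{\lambda\le1}\Bigl\lVert T_n(\lambda)-\int_0^\lambda\sigma[T_n(s-)]\,\mathrm dU_n(s)\Bigr\rVert\to0\quad\text{in mean square}.
\end{equation}

\emph{Step 5: passage to the limit.} The martingales $(T_n,U_n)$ have increments bounded by $Cn^{-1/2}(1+\nm{u_t})$. They are thus tight, by Aldous's criterion, and any limit point $(T,U)$ is a continuous martingale. By Donsker's theorem and L\'evy's characterisation, $U$ is a Brownian motion in the filtration of $(T,U)$. By \eqref{eq:occ}, the expected time that $T$ spends within distance $\epsilon$ of $\cH$ is at most $C\epsilon$.

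Let $\sigma_\epsilon$ be continuous, bounded uniformly in $\epsilon$, and equal to $\sigma$ outside that neighbourhood of $\cH$. Stochastic integrals against martingales with bounded second moments converge jointly with their integrands and integrators (Kurtz and Protter, 1991, Theorem~2.2). This applies to $\int\sigma_\epsilon[T_n(s-)]\,\mathrm dU_n(s)$. Replacing $\sigma_\epsilon$ by $\sigma$ causes a mean squared error of at most $C\epsilon$, both for large $n$ and in the limit. With \eqref{eq:approx}, this shows that $(T,U)$ solves \eqref{eq:sde}.

Bass and Pardoux (1987) prove that the martingale problem is well posed when $\R^q$ is divided into finitely many polyhedra, on each of which the diffusion matrix is constant and nonsingular. By ERR this covers $\sigma\Sigma\sigma^\tr$, so the law of $T$ is unique. Uniqueness in law of a solution implies uniqueness of its joint law with the driving Brownian motion (Cherny, 2002, Theorem~3.1). So $(T_n,U_n)\rightsquigarrow(T,U)$. The limit of $n^{-1/2}z_{\lfloor n\lambda\rfloor}$ follows from \eqref{eq:gjrt} and Step~1.
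\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lr}]
(i). The two solutions share $V_t$ and $Y_t$. By \eqref{eq:tau},
\[
\tau_1'-\tau_1=\ap[h-Y_1(x_1+h)+Y_1(x_1)]=\ap(I-F)h
\]
for some $F\in\cF$. By \eqref{eq:gjrt}, $\tau_t'-\tau_t$ is a martingale. Since $\tau_t=\ap(f_1-V_t\circ f_1)(z_t)$, we also have $\nm{\tau_t'-\tau_t}\le C\nm{z_t'-z_t}$. Both claims follow.

(ii). For $\tau\notin\cH$, take $z_0=\chi^{-1}(n\tau,0)$. Step~2 of the preceding proof gives $\tau_1'-\tau_1\to\sigma(\tau)h$ as $n\to\infty$. So $\sigma(\tau)h=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
(i). The linear model satisfies \Ei{} with $\cF=\{F\}$. Take $c=0$, $z_0=0$, $u_1=h$ and no later shocks. Each factorisation \eqref{eq:BK} gives a non-explosive solution with $z_1=K^{-1}h$. By Theorem~\ref{thm:det}, $K$ is unique, and so is $F=\Phi_{-1}K^{-1}$.

(ii). Necessity follows from Lemma~\ref{lem:chi}, which also gives $\rk\beta=r$. For sufficiency take $\cF=\{F\}$, and factorise $\Pi=\alpha\beta^\tr$. By \eqref{eq:similar}, the condition on the roots gives $\rho(B)<1$.

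(iii). The derivative of $\cR(\Phi,\cdot)$ at $F$ is $A\mapsto FAG$, whose spectral radius is $\rho(F)\rho(G)<1$. In a suitable norm, every small closed ball $\cF$ around $F$ is therefore mapped into its own interior. This remains true for triples sufficiently near $\Phi$. A small enough neighbourhood of a matrix with spectral radius below one has joint spectral radius below one. Applying this to $F$ and to $B$ gives \Ei{} and \Eiii.
\end{proof}

\section{Proofs relating to piecewise linear models}\label{app:ex}

\subsection{Necessity}

A \emph{variation with impulse $h\in\R^p$} consists of an adapted sequence $\Phi^t\in\cS$ and a non-explosive sequence $d_t\in\R^p$, on a finitely branching event tree, such that for $t\ge1$
\begin{equation}\label{eq:var}
\Phi_0^td_t=h_t+\E_t\Phi_{-1}^{t+1}d_{t+1},\qquad h_1=h,\qquad h_{t+1}=\Phi_1^td_t .
\end{equation}

\begin{lem}\label{lem:realise}
Every variation has $d_t=z_t'-z_t$ and $\Phi_i^td_t=f_i(z_t')-f_i(z_t)$, for two non-explosive solutions with the same $z_0$ whose shocks differ by $h$ at date $1$ and agree thereafter.
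\end{lem}

\begin{proof}
At a node with values $\Phi(s)$ and $d$, define coordinatewise
\[
(z_j,z_j')=\begin{cases}(-(1-s_j)d_j,\ s_jd_j)&\text{if }d_j\ge0,\\ (-s_jd_j,\ (1-s_j)d_j)&\text{if }d_j<0.\end{cases}
\]
Then $z'-z=d$ and $f_i(z')-f_i(z)=\Phi_i(s)d$. Both processes are non-explosive, because $|z_j|,|z_j'|\le|d_j|$. Take $z_0=0$, and define the two shock processes by \eqref{eq:model}. By \eqref{eq:var} they differ as stated.
\end{proof}

Call a matrix $F$ \emph{attainable} if there is a $C_F<\infty$ such that, for every $h$, some variation with impulse $h$ has
\[
\E\,\Phi_{-1}^1d_1=Fh,\qquad \E\nm{d_t}\le C_Ft^p\nm h\quad\text{for all }t .
\]
Let $\Phi^*$ be a regime satisfying the BK conditions, with matrices $F^*$ and $K^*$.

\begin{lem}\label{lem:hull}
Suppose the model is uniformly determinate. Then the sets
\[
\cA_0=\{F^*\},\qquad \cA_{n+1}=\co\cR(\cS\times\cA_n)
\]
are well defined and increasing, and their union $\cA$ consists of attainable matrices. The closure $\cF$ of $\cA$ is compact and convex. On $\cS\times\cF$, $K$ is invertible and $\cR$ takes values in $\cF$. Moreover $\ri\cF\subset\cA$, and $\co\cR(\cS\times\ri\cF)$ is dense in $\cF$.
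\end{lem}

\begin{proof}
The matrix $F^*$ is attained by $\Phi^t=\Phi^*$ and $d_t=(K^*)^{-1}[\Phi_1^*(K^*)^{-1}]^{t-1}h$. Convex combinations of attainable matrices are attainable, by a lottery revealed at date~$1$.

Let $F$ be attainable, and take any $\Phi\in\cS$ and $d\in\R^p$. Place $(\Phi,d)$ at date $1$, and follow it by a variation with impulse $\Phi_1d$ that attains $F$. The result is a variation with impulse $K(\Phi,F)d$. By Lemma~\ref{lem:realise} and uniform determinacy, $\nm d\le C\nm{K(\Phi,F)d}$. So $\nm{K(\Phi,F)^{-1}}\le C$, uniformly in $\Phi$ and $F$, and $\cR(\Phi,F)$ is attainable.

The sets $\cA_n$ are thus well defined and uniformly bounded. They increase because $F^*=\cR(\Phi^*,F^*)$. Hence $\cA$ is convex and equals $\co\cR(\cS\times\cA)$. The bound on $K^{-1}$ extends to $\cS\times\cF$, so $\cR$ is continuous there. The remaining claims follow, since a convex set and its closure have the same relative interior, and this is dense in both.
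\end{proof}

\begin{lem}\label{lem:bubble}
The set $\cF$ of Lemma~\ref{lem:hull} has $\jsr(\cF)<1$.
\end{lem}

\begin{proof}
Suppose $\jsr(\cF)\ge1$. We construct a variation with zero impulse and $d_1\not\equiv0$. By Lemma~\ref{lem:realise}, this contradicts uniform determinacy.

\emph{Step 1: a convex body.} For each $n$, maximise $(1+n^{-1/2})^k\nm P$ over products $P=F_1\cdots F_k$ of $k\le n$ elements of $\cF$. The maximum is at least $(1+n^{-1/2})^n$, so the maximising length tends to infinity with $n$. Choose a unit vector $v$ with $\nm{Pv}=\nm P$, and put $v_t=F_t\cdots F_kv/\nm P$. Maximality gives $\nm{v_t}\le(1+n^{-1/2})^{t-1}$. Passing to a diagonal subsequence, we obtain infinite sequences with
\[
v_t=F_tv_{t+1},\qquad F_t\in\cF,\qquad \nm{v_t}\le\nm{v_1}=1 .
\]
Let $Q$ be the closed convex hull of the vectors $\pm Pv_t$, where $t\ge1$ and $P$ is a product of between $0$ and $p$ elements of $\cF$. The span $W$ of $Q$ is invariant under $\cF$, because the spans obtained by allowing successively longer products stop growing within $p$ steps. Each generator of $Q$ lies in the compact set $\cF Q$. So $Q\subset\co(\cF Q)$. Let $|\cdot|$ be the norm on $W$ whose unit ball is $Q$.

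\emph{Step 2: finite approximations.} The convex set $\co[\cR(\cS\times\ri\cF)Q]\subset W$ is dense in $\co(\cF Q)$. It therefore contains the interior of $Q$ relative to $W$. For $j\ge2$, the set $(1-1/j)Q$ lies in a polytope whose vertices are in that interior. Hence there is a finite collection $\cN_j$ of pairs $(\Phi^i,F^i)\in\cS\times\ri\cF$ such that every $e\in W$ can be written as
\begin{equation}\label{eq:split}
e=\sum_{i\in\cN_j}R_ie_i,\qquad e_i\in W,\qquad \sum_i|e_i|\le\frac{j}{j-1}|e| .
\end{equation}
Here $R_i=\cR(\Phi^i,F^i)$, and we also write $K_i=K(\Phi^i,F^i)$.

Let $n_j$ be the size of $\cN_j$, let $\bar g\ge1$ bound $\nm{\Phi_1K^{-1}}$ on $\cS\times\cF$, and fix $\bar F_0\in\ri\cF$. Choose $\epsilon_j>0$ so small that $n_j\epsilon_j\bar g\le1/2$ and
\[
F^\circ=\frac{\bar F-\epsilon_j\sum_{i\in\cN_j}R_i}{1-n_j\epsilon_j}\in\ri\cF
\]
whenever $\bar F$ is $\bar F_0$ or one of the matrices $F^i$ occurring in $\cN_2,\dots,\cN_j$. This is possible because there are finitely many such $\bar F$, all in $\ri\cF$, and $F^\circ$ lies in the affine hull of $\cF$. Each $F^\circ$ is attainable. Let $c_j$ bound the corresponding constants $C_{F^\circ}$. Choose a non-decreasing sequence $j(t)\ge2$ that tends to infinity so slowly that $c_{j(t)}=O(t)$.

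\emph{Step 3: the bubble.} We build a tree in which some nodes are \emph{live}. A live node at date $t-1$ carries a label $(h,\bar F,e)$. Here $h$ is the value of $h_t$ at its children, and these children will be made to satisfy
\begin{equation}\label{eq:promise}
\E_{t-1}\Phi_{-1}^td_t=\bar Fh+e .
\end{equation}
The root, at date $0$, is live with label $(0,\bar F_0,v_1)$. Given a live node at date $t-1$, put $j=j(t)$ and decompose $e$ as in \eqref{eq:split}. The node has the following children.
\begin{itemize}
\item For each $i\in\cN_j$ there is a live child, of probability $\epsilon_j$. It has $\Phi^t=\Phi^i$ and $d_t=K_i^{-1}(h+e_i/\epsilon_j)$, and its label is $(\Phi_1^id_t,\,F^i,\,e_i/\epsilon_j)$.
\item With the remaining probability, we start a variation with impulse $h$ that attains $F^\circ$. None of its nodes is live.
\end{itemize}
Then \eqref{eq:promise} holds, because its left side equals
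\[
\sum_i\epsilon_jR_i(h+e_i/\epsilon_j)+(1-n_j\epsilon_j)F^\circ h=\bar Fh+e .
\]
At a live child, applying \eqref{eq:promise} one date later turns \eqref{eq:var} into
\[
\Phi_0^id_t=h+F^i\Phi_1^id_t+e_i/\epsilon_j,
\]
which holds by the definition of $d_t$. At all other nodes \eqref{eq:var} holds by construction. The impulse is zero, and $\E\Phi_{-1}^1d_1=v_1\ne0$.

\emph{Step 4: growth.} Let $A_t$ and $B_t$ be the sums of $|e|$ and of $\nm h$ over the live nodes at date $t$, weighted by their probabilities. By \eqref{eq:split} and the choice of $\epsilon_j$,
\[
A_t\le\frac{j(t)}{j(t)-1}A_{t-1},\qquad B_t\le\tfrac12B_{t-1}+CA_t .
\]
Since $j(t)\to\infty$, both sequences grow subexponentially. Finally,
\[
\E\nm{d_t}\le C(A_t+B_{t-1})+t^p\sum_{s=1}^tc_{j(s)}B_{s-1}.
\]
So $\{d_t\}$ is non-explosive, and is the required variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
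(i). Sufficiency of \Ei{} is Theorem~\ref{thm:det}(ii). Necessity follows from Lemmas \ref{lem:hull} and~\ref{lem:bubble}.

(ii). Membership of $\cE_r$ implies the three properties, by Lemma~\ref{lem:chi} and Theorems \ref{thm:det} and~\ref{thm:gjrt}. Conversely, these properties give \Ei{} with $\cF$ as in Lemma~\ref{lem:hull}, and it remains to prove \Eiii. By continuity, we need only consider $F_n\in\cA$.

Given $\Phi^1,\dots,\Phi^n$ and $v\in\R^r$, put $K_t=K(\Phi^t,F_t)$ and
\[
d_1=(K_1-\Phi_{-1}^1)^{-1}\alpha v,\qquad d_{t+1}=K_{t+1}^{-1}\Phi_1^td_t\quad(t<n).
\]
Continue after date $n$ with a variation that has impulse $\Phi_1^nd_n$ and attains $F_n$. Then $\E_t\Phi_{-1}^{t+1}d_{t+1}=F_t\Phi_1^td_t$ for $t\le n$. So we have a variation, on a tree that does not branch through date $n$. By \eqref{eq:id}, the two solutions of Lemma~\ref{lem:realise} have
\[
\tau_1'-\tau_1=\ap(I-F_1)\Phi_1^1d_1=0 .
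\]
Convergence absent news gives $\nm{d_n}\le C\varrho^n\nm v$. The calculation \eqref{eq:w} gives
\[
(K_n-\Phi_{-1}^n)d_n=\alpha B(\Phi^{n-1},F_{n-1})\cdots B(\Phi^1,F_1)v .
\]
As $v$ is arbitrary and $B$ is bounded, \Eiii{} follows.

(iii). Any set satisfying \Ei{} contains a fixed point of $\cR(\Phi^*,\cdot)$, by Brouwer's theorem. Call it $F$. The linear model $\Phi^*$ satisfies \Ei{} with the set $\{F\}$, and $F^*$ generates non-explosive solutions of it. Theorem~\ref{thm:det} then forces $K(\Phi^*,F)=K^*$, so $F=F^*$. The set thus contains $\cA$, and $\cF_{\min}$ is the closure of $\cA$.

Sufficiency of the stated condition is Theorem~\ref{thm:lr}(i), applied with $\cF_{\min}$. For necessity, take $F\in\cA$ and a variation with impulse $h$ that attains it. By Lemma~\ref{lem:realise} and \eqref{eq:tau}, there are solutions with $\E(\tau_1'-\tau_1)=\ap(I-F)h$. This must vanish for all $F\in\cA$, and so for all $F\in\cF_{\min}$.
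\end{proof}

\subsection{The examples}

\emph{Example \ref{ex:risk}.} In the regime $x,y<0$ we have $\Phi_{-1}=0$, $\Phi_0=I$ and $\Phi_1^2=0$, so the BK conditions hold. Under perfect foresight, $y_1$ and $x_1$ follow from the initial values, and $x_t=u_{1t}-2u_{3,t-1}$ for $t\ge2$. This determines $w_t$, then $y_{t+1}$, and then $v_t$, for all $t\ge1$.

Now let $u_{3t}=u_{4t}=0$, and let $(u_{1t},u_{2t})$ equal $(-1,1)$ or $(0,-1)$ with equal probability. For any $w\in[0,1/2]$, set $w_t=w$ and $v_t=w+1/2$ for $t\ge1$. Then $(y_{t+1}^+,x_{t+1}^+)$ equals $(2w+1,2w)$ or $(0,0)$ respectively. Both expectational equations therefore hold.

\medskip
In the other two examples, $s$ denotes a slope of $g$, and ranges between $\underline\gamma=\min\gamma^\pm$ and $\bar\gamma=\max\gamma^\pm$. The matrices $F$ have a first row $(b_1,b_2)$ and a zero second row. A compact set of such matrices has joint spectral radius $\max|b_1|$.

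\medskip
\emph{Example \ref{ex:zlb}.} With $z=(y,x)$, we have $\alpha=(1,0)^\tr$, $\beta=(1-s,1)^\tr$ and
\[
K=\begin{bmatrix}s&-1-b_2\\0&1\end{bmatrix},\qquad
\cR:(b_1,b_2)\mapsto\frac{(1,\,1+b_2)}{s}.
\]
If $\underline\gamma>1$, the rectangle $[0,1/\underline\gamma]\times[0,1/(\underline\gamma-1)]$ is invariant. Also $(K-\Phi_{-1})^{-1}\alpha=(1/(s-1),0)^\tr$, so $B=0$. If $\gamma^-\le1$, then $s=1$ is an admissible slope. Any fixed point of the corresponding map $\cR$ has $b_1=1$, so \Ei{} fails.

\medskip
\emph{Example \ref{ex:pih}.} With $z=(y,a)$, we have $\alpha=(0,1)^\tr$, $\beta=(-s,R-1)^\tr$ and
\[
K=\begin{bmatrix}1&-Rb_2\\ s&1\end{bmatrix},\qquad
\cR:(b_1,b_2)\mapsto\frac{(1,\,Rb_2)}{1+sRb_2}.
\]
Thus $1/b_2$ is mapped to $s+R^{-1}(1/b_2)$, and the rectangle
\[
0\le b_1\le[1+(R-1)\underline\gamma/\bar\gamma]^{-1},\qquad
\kappa/\bar\gamma\le b_2\le\kappa/\underline\gamma
\]
is invariant. Since $(K-\Phi_{-1})^{-1}\alpha=(1/s,0)^\tr$, again $B=0$. So the model belongs to $\cE_1$. REG holds with the single threshold variable $y$, because $R\ne1$.

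Take $\alpha_\perp=(-1,0)^\tr$. Then $\psi(z)=y$ and $m(\tau)=(\tau,\,g(\tau)/(R-1))$. The fixed points of $\cR$ are $(1/R,\kappa/\gamma^\pm)$, so $\sigma(\tau)=\kappa(-1,1/\gamma^\pm)$ for $\pm\tau>0$. The limit follows from Theorem~\ref{thm:limit}. If $\gamma^+\ne\gamma^-$, these two rows are linearly independent, and Theorem~\ref{thm:lr}(ii) excludes any nonzero impulse that is neutral in every state.

With income shocks alone, the rank condition in ERR holds because $b_2>0$. A driftless diffusion started at zero, with volatilities $\sigma^\pm$ on the two half-lines, is positive at any given time with probability $\sigma^-/(\sigma^++\sigma^-)$ (Keilson and Wellner, 1978). Here $\sigma^\pm$ is proportional to $1/\gamma^\pm$, which gives the stated limit. If no further shocks are expected at date $t$, the non-explosive solution has $g(y_t)=(R-1)a_t$. The budget constraint then gives $a_t=a_{t-1}+u_{2t}/R$, a random walk.

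\end{document}
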